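\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathbb{E}}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lip}{\mathrm{L}}
\newcommand{\Th}[1]{\bm{\Theta}^{(#1)}}

\begin{document}

\title{A Short Convergence Proof for Distributed Training in Functional Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensor nodes and an edge router can train a shared model with little communication if each node takes several gradient steps on its own parameters between exchanges. Saidutta, Abdi, and Fekri gave convergence guarantees for this scheme on smooth non-convex losses, using Lyapunov functions that record the recent history of the updates. We prove the same guarantees from a single quantity, the largest displacement of the nodes within a round. This quantity bounds itself by the triangle inequality, and it controls both the decrease of the loss and every gradient in the round. No Lyapunov function, sum over delays, or recursion over local steps is needed. The argument covers noiseless and noisy gradients, allows larger learning rates, and gives smaller bounds. The original theorems follow with their stated constants.
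\end{abstract}

\begin{IEEEkeywords}
Distributed Functional Compression, Distributed Training, Block Coordinate Descent, Non-convex Optimization.
\end{IEEEkeywords}

\section{Introduction}
In distributed functional compression, $N$ sensor nodes encode their observations so that an edge router can estimate a target function. When the encoders and the decoder are neural networks, their training uses the same wireless links as inference, and it is desirable to communicate rarely. Saidutta, Abdi, and Fekri \cite{saf} therefore let each of the $N+1$ nodes take $E$ gradient steps on its own block of parameters before the next exchange. Their main guarantee \cite[Theorem 2]{saf} bounds the average squared gradient norm over all iterates and shows that the gradient tends to zero. A companion result \cite[Theorem 3]{saf} allows noisy gradients.

The question behind this paper is, ``How much of the history of the updates must a proof of these guarantees keep track of?'' It turns out that none is needed beyond the current round. During a round, the gradient seen by a node changes only because that node itself has moved. It is thus enough to know how far each node can move.

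\subsection{Related Work}

\noindent\textbf{Asynchronous Block Coordinate Descent:} The classical analysis of bounded delays writes a descent inequality for every update and sums the errors over delay windows \cite[Section 7.5]{bt89}. Sun, Hannah, and Yin \cite{shy} collect these errors in a Lyapunov function, and Zhou and Pu \cite{zp} extend their result to stochastic gradients. The proofs in \cite{saf} follow \cite{shy}. They need a Lyapunov descent lemma, estimates on stale parameters, a passage from stale block gradients to the full gradient, and counting arguments for the resulting double sums. Our argument dispenses with these steps. It uses the periodic exchange for which the theorems of \cite{saf} are stated, and does not address the arbitrary delays of \cite{bt89,shy,zp}.

\noindent\textbf{Local Block Updates:} The same update pattern appears in vertical federated learning \cite{fedbcd,flex} and in games \cite{zindari}. The closest analysis that we know of is that of Castiglia, Wang, and Patterson \cite{flex}, who also proceed round by round and treat more general local optimizers. They first prove a drift lemma for sums of squared gradient differences, and then insert it into a descent inequality. For plain gradient steps of size $\eta/\Lip$, their Theorem 1 assumes $\eta E\le 1/16$ and bounds the gradients at the exchanges only. The theorems of \cite{saf} allow $\eta E$ to approach $1/3$ and concern every iterate. In our proof, one triangle inequality replaces the drift lemma and also accounts for the iterates between exchanges.

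\noindent\textbf{Gradient Steps with Errors:} The tools we use are standard. Viewing a pass of small updates as one inexact gradient step is a classical idea, see \cite{bt00}. The form of the descent estimate that we use appears in the analysis of shuffling methods \cite{nguyen}, \cite[Lemma 4]{mkr}. Bounding a maximum by a fraction of itself is familiar from Picard's method for differential equations, and is used for local SGD in, e.g., \cite[Lemma 9]{patel}. What we add is the observation that, with this maximum taken block by block, the descent estimate factors, and one factor bounds all gradients in the round.

\subsection{Contributions}
\begin{enumerate}
\item We give a short, self-contained proof of \cite[Theorem 2]{saf}. It uses only the quadratic upper bound for smooth functions and the triangle and Cauchy--Schwarz inequalities.
\item We obtain \cite[Theorem 3]{saf} by running the argument in the mean-square norm.
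\item Both proofs work whenever $\eta E<1/2$, for any number of nodes. At the learning rates of \cite{saf}, the resulting bound on communication rounds is linear in $N$, whereas the one in \cite[Remark 1]{saf} is quadratic.
\end{enumerate}
The comparison of training losses in \cite[Theorem 1]{saf} is independent of the convergence analysis and is not considered here.

\noindent\emph{Notations:} Bold letters are vectors and $\norm{\cdot}$ is the Euclidean norm. For a random vector we write $\rms{\bm{a}}\defeq(\Ex\norm{\bm{a}}^2)^{1/2}$.

\section{Distributed Training with Periodic Exchange}
\label{sec:setup}
We use the setup of \cite[Section IV-C]{saf}. There are $M\defeq N+1\ge2$ nodes, and node-$n$ owns block-$n$ of the parameter vector $\bm{\Theta}=[\bm{\Theta}_1,\dots,\bm{\Theta}_M]$. The loss is $\Loss$, and $\nabla_n\Loss$ is its gradient with all blocks other than block-$n$ set to zero. Training starts from a fixed point $\Th{1}$, and step $s$ turns $\Th{s}$ into $\Th{s+1}$ by updating one block.

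The steps are grouped into consecutive \emph{rounds} of $ME$ steps. In a round, each node makes $E\ge1$ updates, and the updates of different nodes are interleaved in an arbitrary non-random order. A node uses the current value of its own block, together with the values that the other blocks had at the start of the round. At the end of the round the nodes exchange their blocks.

Consider a round that starts at $\bm{x}$, and let $\bm{u}_{n,k}$ be the displacement due to the first $k$ updates of node-$n$. Then
\begin{equation}
\bm{u}_{n,0}=\bm{0},\qquad
\bm{u}_{n,k+1}=\bm{u}_{n,k}-\frac{\eta}{\Lip}\Big(\nabla_n\Loss(\bm{x}+\bm{u}_{n,k})+\bm{\epsilon}_{n,k}\Big),\qquad 0\le k<E.
\label{eqn:update}
\end{equation}
Here $\eta>0$ is the learning rate, $\Lip>0$ is the smoothness constant, and $\bm{\epsilon}_{n,k}$ is gradient noise supported on block-$n$. The iterates in the round and the starting point $\bm{x}^+$ of the next round are
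\begin{equation}
\Th{s}=\bm{x}+\sum_{n=1}^M\bm{u}_{n,k_n},\qquad
\bm{x}^+=\bm{x}+\sum_{n=1}^M\bm{u}_{n,E},
\label{eqn:iterates}
\end{equation}
where $k_n\in\{0,\dots,E\}$ counts the updates made by node-$n$ in this round before step $s$. The terms in each sum lie in different blocks, so they are orthogonal. Throughout, we write
\[
\rho\defeq\eta E,\qquad \tau\defeq(2N+1)E=(2M-1)E\ge 3E.
\]
The delay bound $\tau$ is needed only to compare our results with those of \cite{saf}.

\section{Convergence Results}

\subsection{Noiseless Gradients}
In this subsection all $\bm{\epsilon}_{n,k}$ are zero. We need one assumption.
\begin{itemize}
\item \textbf{Assumption 1.} The loss $\Loss$, which need not be convex, has an $\Lip$-Lipschitz gradient and a finite infimum $\Loss^*$. We write $D\defeq\Loss(\Th{1})-\Loss^*$.
\end{itemize}

\begin{theorem}
\label{theo:noiseless}
If Assumption 1 holds and $\rho<1/2$, then
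\begin{equation}
\sum_{s=1}^{\infty}\norm{\nabla\Loss(\Th{s})}^2\le\frac{2M\Lip D}{\eta(1-2\rho)}.
\label{eqn:noiseless}
\end{equation}
In particular, $\nabla\Loss(\Th{s})\to\bm{0}$.
\end{theorem}

This contains the main guarantee of \cite{saf}, which reads as follows.

\begin{corollary}[{\cite[Theorem 2]{saf}}]
\label{cor:noiseless}
Let Assumption 1 hold, and suppose that $\alpha\defeq\frac{2}{\eta(2\tau+1)}>1$. Then $\nabla\Loss(\Th{s})\to\bm{0}$, and for all $S\ge1$ and $\mu^2\in(0,1)$,
\begin{equation}
\frac1S\sum_{s=1}^{S}\norm{\nabla\Loss(\Th{s})}^2
\le\frac{\Lip D}{S}\left(\frac{\alpha^2\tau(4ME+1)}{\mu^2(\alpha-1)}
+\frac{2M\tau(4\tau-1)}{(1-\mu^2)(\alpha-1)(2ME+\frac12)}\right).
\label{eqn:cor-noiseless}
\end{equation}
The inequality is strict unless $D=0$, in which case both sides vanish.
\end{corollary}

Both statements are proved in Appendix~\ref{app:noiseless}. The proof shows that the second term in \eqref{eqn:cor-noiseless} can be dropped.

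\begin{remark}
Let $T\defeq\lfloor S/(ME)\rfloor$ be the number of completed rounds, and suppose that $\delta\defeq\min_{s\le S}\norm{\nabla\Loss(\Th{s})}^2>0$. The left side of \eqref{eqn:noiseless} is at least $MET\delta$, so
\[
T\le\frac{2\Lip D}{\rho(1-2\rho)\delta}.
\]
For fixed $\alpha>1$ this is $\mathcal{O}(N\Lip D/\delta)$. For $\eta=1/(4E)$ it is $16\Lip D/\delta$, which has the same $N$-independent order as the bound that follows from \cite[Theorem 1]{flex}.
\end{remark}

\subsection{Noisy Gradients}
We now allow noise in \eqref{eqn:update}. The following condition holds for the independent, unbiased noise of \cite[Assumptions 3 and 4]{saf}.
\begin{itemize}
\item \textbf{Assumption 2.} Each noise vector has mean zero given the noise of all earlier steps, and $\Ex\norm{\bm{\epsilon}_{n,k}}^2\le\sigma_n^2<\infty$ in every round. We write $\sigma^2\defeq\sum_{n=1}^M\sigma_n^2$.
\end{itemize}

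\begin{theorem}
\label{theo:noisy}
If Assumptions 1 and 2 hold and $\rho<1/2$, then for all $S\ge1$,
\begin{equation}
\frac1S\sum_{s=1}^{S}\Ex\norm{\nabla\Loss(\Th{s})}^2\le\big(\sqrt{A}+B\big)^2.
\label{eqn:noisy}
\end{equation}
Here, with $\kappa\defeq E/(E+1-\rho)<1$,
\[
A\defeq\frac{\kappa}{1-2\rho}\left(\frac{2M\Lip D}{\eta S}+\frac{\eta\sigma^2}{1-\rho}\right),
\qquad
B\defeq\frac{2\eta\sqrt{E}\,\sigma}{1-2\rho}.
\]
\end{theorem}

\begin{corollary}[{\cite[Theorem 3]{saf}}]
\label{cor:noisy}
Let Assumptions 1 and 2 hold, and suppose that $\eta<\frac{1}{\tau+1}$. Then for all $S\ge1$ and $\mu^2\in(0,1)$,
\begin{multline}
\frac1S\sum_{s=1}^{S}\Ex\norm{\nabla\Loss(\Th{s})}^2
\le\frac{\Lip D}{S}\left(\frac{\tau}{\mu^2\eta(1-\eta(\tau+1))}
+\frac{2\eta M(2\tau+1)(4\tau-1)}{(1-\mu^2)(4-\eta(3\tau+4))}\right)\\
+\eta\sigma^2\left(\frac{\tau+2}{2\mu^2M(1-\eta(\tau+1))}
+\frac{2\eta M(2\tau+1)}{(1-\mu^2)(4-\eta(3\tau+4))}
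\left(\frac{8E(\tau-\frac12)}{S}+4E\right)\right).
\label{eqn:cor-noisy}
\end{multline}
The inequality is strict unless $D=\sigma=0$, in which case both sides vanish.
\end{corollary}

The proofs are in Appendix~\ref{app:noisy}. The endpoint $\eta=1/(\tau+1)$ is also admitted in \cite{saf}. There the right side of \eqref{eqn:cor-noisy} has a zero denominator, while Theorem~\ref{theo:noisy} still gives a finite bound.

\section{Conclusion}
We proved the noiseless and noisy convergence guarantees of \cite{saf} by comparing two numbers in each round: the norm $G$ of the gradient at its start, and the scaled largest displacement $R$. All gradients in the round have norm at most $G+R$. Up to noise, the loss falls by a multiple of $(G+R)(G-R)$, and $R$ is at most the fraction $\eta E$ of $G+R$. Summing over the rounds gives both theorems, with smaller bounds and for a wider range of learning rates.

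\appendices

\section{Proof of Theorem \ref{theo:noiseless} and Corollary \ref{cor:noiseless}}
\label{app:noiseless}
We need two textbook inequalities. For $\bm{g}=\nabla\Loss(\bm{x})$, any vectors $\bm{v},\bm{a}_i$, and weights $w_i\ge0$,
\begin{subequations}
\begin{gather}
2\Lip\big(\Loss(\bm{x})-\Loss(\bm{x}-\bm{v}/\Lip)\big)\ge\norm{\bm{g}}^2-\norm{\bm{g}-\bm{v}}^2,
\label{eqn:descent}\\
\Big\lVert\sum_i w_i\bm{a}_i\Big\rVert^2\le\Big(\sum_i w_i\Big)\sum_i w_i\norm{\bm{a}_i}^2.
\label{eqn:cs}
\end{gather}
\end{subequations}
The first is the smoothness bound $\Loss(\bm{x}+\bm{h})\le\Loss(\bm{x})+\langle\bm{g},\bm{h}\rangle+\frac{\Lip}{2}\norm{\bm{h}}^2$ at $\bm{h}=-\bm{v}/\Lip$. The second follows from the triangle and Cauchy--Schwarz inequalities.

\begin{proof}[Proof of Theorem \ref{theo:noiseless}]
Fix a round that starts at $\bm{x}$. Put $\bm{g}=\nabla\Loss(\bm{x})$, $\bm{g}_n=\nabla_n\Loss(\bm{x})$, and
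\begin{equation}
G\defeq\norm{\bm{g}},\qquad
R_n\defeq\Lip\max_{0\le k\le E}\norm{\bm{u}_{n,k}},\qquad
R\defeq\Big(\sum_n R_n^2\Big)^{1/2},\qquad
H\defeq G+R.
\label{eqn:defs}
\end{equation}
By \eqref{eqn:iterates}, each of the $ME$ iterates in the round is within $R/\Lip$ of $\bm{x}$, so its gradient has norm at most $H$.

Each gradient $\nabla_n\Loss(\bm{x}+\bm{u}_{n,k})$ used by node-$n$ is within $R_n$ of $\bm{g}_n$. Summing the updates \eqref{eqn:update} therefore gives
\[
R_n\le\rho(\norm{\bm{g}_n}+R_n)
\qquad\text{and}\qquad
\bm{v}\defeq\Lip(\bm{x}-\bm{x}^+)=\rho(\bm{g}+\bm{e})\ \text{ with }\norm{\bm{e}}\le R.
\]
Taking the Euclidean norm over $n$ in the first relation yields $R\le\rho H$. By the second, $\bm{g}-\bm{v}=(1-\rho)\bm{g}-\rho\bm{e}$, whose squared norm is at most $(1-\rho)G^2+\rho R^2$ by \eqref{eqn:cs}. Hence \eqref{eqn:descent} gives
\begin{equation}
2\Lip\big(\Loss(\bm{x})-\Loss(\bm{x}^+)\big)\ge\rho(G^2-R^2)=\rho H(H-2R)\ge\rho(1-2\rho)H^2.
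\label{eqn:round}
\end{equation}
Over all rounds, the left sides add up to at most $2\Lip D$. The sum in \eqref{eqn:noiseless} is thus at most $ME\cdot2\Lip D/(\rho(1-2\rho))$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noiseless}]
We have $2/\eta=\alpha(2\tau+1)$, and $\tau\ge3E$ implies $2\rho<1/\alpha<1$. So Theorem~\ref{theo:noiseless} applies, and
\[
\frac{2M}{\eta(1-2\rho)}<\frac{\alpha^2M(2\tau+1)}{\alpha-1}<\frac{\alpha^2\tau(4ME+1)}{\mu^2(\alpha-1)}.
\]
The remaining term in the parentheses of \eqref{eqn:cor-noiseless} is positive.
\end{proof}

\section{Proof of Theorem \ref{theo:noisy} and Corollary \ref{cor:noisy}}
\label{app:noisy}
Since $\nabla\Loss$ grows at most linearly, all iterates and gradients have finite second moments, and all losses have finite means. By Assumption 2, the noise vectors of a round are orthogonal to one another and to the gradient at the start of that round, with respect to the inner product $\Ex\langle\cdot,\cdot\rangle$.

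\begin{proof}[Proof of Theorem \ref{theo:noisy}]
Fix a round, and define $G,R_n,R,H$ by \eqref{eqn:defs} with $\rms{\cdot}$ in place of $\norm{\cdot}$. These are now non-random numbers. As before, $\rms{\nabla\Loss(\Th{s})}\le H$ for every iterate in the round, and $\rms{\nabla_n\Loss(\bm{x}+\bm{u}_{n,k})-\bm{g}_n}\le R_n$. Put $\nu\defeq\eta\sqrt{E}\,\sigma$.

\textbf{Bounding the displacement:} A sum of at most $E$ noise vectors of node-$n$ has mean-square norm at most $\sqrt{E}\,\sigma_n$. So \eqref{eqn:update} gives $R_n\le\rho(\rms{\bm{g}_n}+R_n)+\eta\sqrt{E}\,\sigma_n$. Taking the Euclidean norm over $n$ yields $R\le\rho H+\nu$, and therefore
\begin{equation}
G^2-R^2=H(H-2R)\ge(1-2\rho)H^2-2\nu H.
\label{eqn:lower}
\end{equation}

\textbf{Bounding the decrease of the loss:} Let
\[
\bm{\xi}\defeq\eta\sum_{n,k}\bm{\epsilon}_{n,k},\qquad
\bm{e}_k\defeq\sum_n\big(\nabla_n\Loss(\bm{x}+\bm{u}_{n,k})-\bm{g}_n\big).
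\]
Then $\rms{\bm{\xi}}\le\nu$, $\Ex\langle\bm{g},\bm{\xi}\rangle=0$, $\rms{\bm{e}_k}\le R$, and $\bm{e}_0=\bm{0}$. For $\bm{v}=\Lip(\bm{x}-\bm{x}^+)$, summing the updates gives
\[
\bm{g}-\bm{v}=(1-\rho)\Big(\bm{g}-\frac{\bm{\xi}}{1-\rho}\Big)-\eta\sum_{k=1}^{E-1}\bm{e}_k.
\]
The weights $1-\rho,\eta,\dots,\eta$ add up to $1-\eta$. Set $\lambda\defeq1-(1-\eta)(1-\rho)=\rho/\kappa$, so that $\rho\le\lambda\le1$. By \eqref{eqn:cs},
\[
\rms{\bm{g}-\bm{v}}^2
\le(1-\eta)\Big((1-\rho)G^2+\frac{\nu^2}{1-\rho}+\rho R^2\Big)
\le(1-\lambda)G^2+\lambda R^2+\frac{\nu^2}{1-\rho}.
\]
Taking expectations in \eqref{eqn:descent}, we obtain
\begin{equation}
\lambda(G^2-R^2)\le2\Lip\,\Ex\big[\Loss(\bm{x})-\Loss(\bm{x}^+)\big]+\frac{\nu^2}{1-\rho}.
\label{eqn:upper}
\end{equation}
The round containing step $S$ may be incomplete. For that round we instead apply \eqref{eqn:descent} with $\bm{v}=\bm{g}$, which gives
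\begin{equation}
\lambda(G^2-R^2)\le G^2\le2\Lip\,\Ex\big[\Loss(\bm{x})-\Loss^*\big].
\label{eqn:last}
\end{equation}

\textbf{Summing over the steps:} Let $G_s,R_s,H_s$ be the values for the round containing step $s$. Among the steps $1,\dots,S$, the last round occurs at most $ME$ times and each earlier round occurs exactly $ME$ times. The right side of \eqref{eqn:last} is non-negative, so \eqref{eqn:upper} and \eqref{eqn:last} telescope to
\[
\frac1S\sum_{s=1}^S(G_s^2-R_s^2)\le\frac1\lambda\left(\frac{2ME\Lip D}{S}+\frac{\nu^2}{1-\rho}\right)=(1-2\rho)A.
\]
Let $\bar H\defeq(\frac1S\sum_{s=1}^SH_s^2)^{1/2}$. Since $\frac1S\sum_{s=1}^SH_s\le\bar H$, averaging \eqref{eqn:lower} now gives $\bar H(\bar H-B)\le A$. Hence $\bar H\le\sqrt A+B$. The left side of \eqref{eqn:noisy} is at most $\bar H^2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noisy}]
Since $\rho<E/(3E+1)<1/3$, Theorem~\ref{theo:noisy} applies. By Cauchy--Schwarz,
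\[
\big(\sqrt A+B\big)^2\le\frac{A}{\mu^2}+\frac{B^2}{1-\mu^2},
\]
and it remains to compare constants. We have $\kappa<\min(3E/5,1)$ and $\tau=(2M-1)E\ge3ME/2$. Thus
\[
2M\kappa<\tau,\qquad
\frac{\kappa}{1-\rho}<\min(E,2)\le\frac{\tau+2}{2M},\qquad
2\rho<\eta(\tau+1).
\]
It follows that
\[
A\le\frac{1}{1-\eta(\tau+1)}\left(\frac{\tau\Lip D}{\eta S}+\frac{(\tau+2)\eta\sigma^2}{2M}\right),
\]
with strict inequality unless $D=\sigma=0$. So the two terms of \eqref{eqn:cor-noisy} with the factor $1/\mu^2$ cover $A/\mu^2$.

Next, $4/(1-2\rho)^2$ is less than $16$ if $E=1$, and less than $36$ for every $E$. In either case it is less than $24E+4\le2M(2\tau+1)$. Since $0<4-\eta(3\tau+4)<4$,
\[
B^2\le2M(2\tau+1)\eta^2E\sigma^2\le\eta\sigma^2\cdot\frac{2\eta M(2\tau+1)}{4-\eta(3\tau+4)}\cdot4E.
\]
So the last term of \eqref{eqn:cor-noisy} covers $B^2/(1-\mu^2)$. All other terms are non-negative.
\end{proof}

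\end{document}
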